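# Possible Winners on Partial Chains That All Omit the Same Candidate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Possible Winner problem (PW) asks whether incomplete votes can be completed so that a given candidate wins. Chakraborty and Kolaitis proved that PW on partial chains is NP-complete for every pure positional scoring rule except plurality and veto. We determine when this hardness survives if only one candidate is ever left unranked. When total votes are allowed, it survives for every pure rule apart from the two-valued rules and two explicit families of three-valued rules, which are in P. Our main result concerns the case in which *every* voter omits that candidate. Concave scoring vectors are known to be tractable in this case. We prove NP-completeness for every remaining pure rule that has polynomially bounded scores and is non-concave on a polynomially dense set of lengths, including rules with unboundedly many score values. The bound on the scores can be dropped if votes carry binary multiplicities. For strictly decreasing, strictly convex rules, such as the Dowdall rule, we need neither purity nor a bound on the scores.

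## 1 Introduction

Voters often submit incomplete rankings. Konczak and Lang [9] call a candidate a *possible winner* if it wins in some completion of these rankings. For pure positional scoring rules, recognising possible winners is in P for plurality and veto and is NP-complete otherwise [2, 3, 11]. Chakraborty and Kolaitis [4] obtained the same classification for *partial chains*, where each voter ranks some of the candidates and says nothing about the rest.

Their reductions use two freedoms. For rules with boundedly many score values, the omitted candidates change from voter to voter. For all rules, total votes are added to set the scores. Both freedoms disappear when one candidate enters after all the votes have been cast. This is the smallest nontrivial case of the problem of possible winners with new candidates [5]. It is known to be hard for some four-valued rules [1, 5], but we know of no published classification.

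**Summary of results.** We first remove the first freedom. If the same single candidate is the only one ever omitted, we obtain a dichotomy for all pure rules. The boundary is arithmetic: $(3,2,0,\dots,0)$ is tractable, whereas $(4,3,0,\dots,0)$ is NP-complete.

We then remove the total votes as well. For pure rules with polynomially bounded scores, concavity is the only additional source of tractability, subject to a density condition on the lengths. The main difficulty lies with rules that have unboundedly many values. Every vote added to adjust the scores brings new ways to complete the profile, and the vector may violate concavity at just one position. We show that one violation suffices to make all the added votes behave like total votes.

Finally, we prove hardness without total votes for all strictly decreasing, strictly convex rules, pure or not, with scores of any size.

## 2 Preliminaries and Earlier Work

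**Voting profiles.** A *partial chain* is a linear order on a subset of the set $C$ of $m$ candidates. A *completion* of a profile extends each vote to a linear order on $C$. The distinguished candidate is $c$. The *lead* of a candidate is its score minus the score of $c$. A completion is *winning* if no lead is positive. PW-PC asks whether a profile of partial chains has a winning completion.

**Voting rules.** A rule gives, in time polynomial in $m$, a vector of non-negative integers $s_1\ge\dots\ge s_m$ with $s_1>s_m$. It is *pure* if each vector arises from the previous one by inserting an entry. It has *polynomial scores* if $s_1$ is polynomially bounded in $m$.

We translate and scale each vector so that $s_m=0$ and the entries are coprime. We write $T=s_1$, $\mu=\frac1m\sum_i s_i$, and $\delta_i=s_i-s_{i+1}$. The distinct values are $v_1>\dots>v_h=0$, with multiplicities $n_1,\dots,n_h$. Put $\gamma_i=v_i-v_{i+1}$ and $w=v_{h-1}$.

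A pure rule is *bounded* if its set of values is eventually constant. Otherwise it is *unbounded*, and $h$ and $T$ tend to infinity. Entries are never removed, so for every fixed $M$ the $M$ lowest values are bounded independently of $m$. The same holds for the lowest repeated value, if there is one.

**Theorem 1** ([4]). *For pure rules, PW-PC is in P for plurality and veto, and is NP-complete otherwise.*

**New candidates.** Chevaleyre et al. [5] study profiles in which all voters omit the same $k$ candidates. They classify $t$-approval for all fixed $t$ and $k$, give an algorithm for Borda and other concave vectors, and prove hardness for $(3,2,1,0,\dots,0)$ with $k=1$. Baumeister, Roos and Rothe [1] extend this hardness to four-valued vectors $(a_1,a_2,1,0,\dots,0)$. Dey and Misra [6] study a different measure of missing information, the number of undetermined pairs per vote.

## 3 Complexity of PW with One Omitted Candidate

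**Definition 1.** *PW-S* (single candidate) is the restriction of PW-PC in which, for one candidate $y$, every vote is total or omits exactly $y$. *PW-N* (new candidate) is the further restriction in which every vote omits exactly $y$.

**Definition 2.** A vector is *concave* if $\delta_1\le\dots\le\delta_{m-1}$. It is *simple* if $h=2$, or if $h=3$ and $\gamma_2\in\{1,\gamma_1+1\}$. A pure rule is *simple* if all its sufficiently long vectors are simple. A set of lengths is *dense* if, for some $d$, it meets every interval $[u,u^d]$ with $u\ge2$.

If a pure rule is not simple, then none of its sufficiently long vectors is simple.

**Theorem 2.** *Let $r$ be a pure rule.*

1. *If $r$ is simple, then PW-S and PW-N are in P. Otherwise PW-S is NP-complete.*
2. *PW-N is solvable in polynomial time on instances whose vector is concave.*
3. *Suppose that $r$ is not simple and is non-concave on a dense set of lengths. If $r$ has polynomial scores, then PW-N is NP-complete. For arbitrary scores, PW-N is NP-complete when votes have multiplicities written in binary.*

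Part 2 is due to [5]. Proposition 1 shows that density is needed, under a complexity assumption.

**Corollary 1** (Classification). *Let $r$ be a pure rule with polynomial scores whose vectors are eventually all concave or eventually all non-concave. PW-N is in P if $r$ is simple or eventually concave, and is NP-complete otherwise.*

### 3.1 Proof outline of Theorem 2

Membership in NP is clear. With binary multiplicities, a certificate says how many copies of each vote place $y$ in each position. If $c=y$, it is optimal to put $y$ first, so assume $c\ne y$.

**Steps and slots.** Position $i$ of a chain on $C\setminus\{y\}$ is a *step* if $\delta_i>0$. Otherwise it is a *slot*, and its occupant scores $s_i$ wherever $y$ is inserted. There are $n_i-1$ slots of value $v_i$. Number the steps $1,\dots,h-1$ from the top.

A completion of the chain has *level* $\ell$ if $y$ scores $v_\ell$. The occupant of a step $i<\ell$ then scores $v_i$. The occupant of a step $i\ge\ell$ is *pushed* and scores $v_{i+1}$. Thus a push on step $i$ transfers $\gamma_i$ points to $y$.

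An *arrangement* is a chain together with a level $\ell$. Its *row* lists the occupants of steps $1,\dots,\ell-1$, except that if $c$ is among them, we discard $c$ and everything before it. Raising $y$ without changing the score of $c$ amounts to pushing a suffix of the row.

**NP-complete problems used.** We use 3-Dimensional Matching (3DM) [8] and SAT with every literal in at most two clauses. The latter is obtained from SAT with at most three occurrences per variable [10] by eliminating pure literals.

**Main steps.** After giving the algorithms, we encode these problems as choices of suffixes of rows. With total votes, this proves hardness directly. For PW-N, we set the scores with chains in which moving $y$ cannot help. We construct these chains separately for four groups of rules.

### 3.2 The tractable cases

**Lemma 1** ([5]). *For a concave vector, an instance of PW-N is positive if and only if $c$ wins when $y$ is placed directly below $c$ in every vote.*

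*Proof.* In this completion $y$ does not beat $c$. Lowering $y$ decreases no other lead. Raising $y$ above $c$, at chain position $p$, costs $c$ exactly $\delta_p$ and costs every other candidate at most $\delta_p$. ∎

**Lemma 2.** *PW-S is in P for simple rules.*

*Proof.* Try all possibilities for the number of times $c$ is pushed on each step. This fixes the score of $c$. Each $x\notin\{c,y\}$ must then lose at least some amount $d_x$, relative to the completion with $y$ last. Since $y$ gains what the others lose, it suffices to minimise the total loss. For $h=2$, push each candidate as few times as necessary.

For $h=3$, write $\alpha=\gamma_1$ and $\beta=\gamma_2$. View each incomplete vote as an arc from the occupant of step 1 to the occupant of step 2. Let $H$ be the set of arcs on which both are pushed. Candidate $x$ loses $\alpha a_x+\beta b_x$, where $a_x=\mathrm{out}_H(x)$ and $b_x$ can be any integer between $\mathrm{in}_H(x)$ and the full in-degree $\mathrm{in}(x)$.

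Fix $x\ne c$. Let $a^0\ge0$ be least with $\alpha a^0+\beta\,\mathrm{in}(x)\ge d_x$. Let $b^0\ge0$ be least with $\omega:=\alpha a^0+\beta b^0-d_x\ge0$. Put $t=\min(b^0,\omega)$. If $b^0>0$, then $\omega<\beta$. In particular, $t=0$ when $\beta=1$. Otherwise $\beta=\alpha+1$. In both cases, for $a_x=a^0+i$ with $0\le i\le t$, candidate $x$ loses enough exactly when $b_x\ge b^0-i$.

Every solution has $a_x\ge a^0$. If $a_x>a^0+t$, replace $(a_x,b_x)$ by $(a^0+t,\max(b_x,b^0-t))$. This is feasible and changes no other loss. If $b_x$ is unchanged, the loss of $x$ decreases. Otherwise $b^0>t$, so $t=\omega$ and the new loss is exactly $d_x$. We may therefore require $a^0\le a_x\le a^0+t$.

Write $b_x=a^0+b^0-a_x+\xi_x$ with $\xi_x\ge0$, and use a 0/1 variable for each arc. Apart from bounds on variables, the constraints are
$$\mathrm{out}_H(x)-a_x=0,\qquad \mathrm{in}_H(x)+a_x-\xi_x\le a^0+b^0,$$
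together with $\mathrm{out}_H(c)=a_c$ and $\mathrm{in}_H(c)\le b_c$ for the guessed numbers. At a minimum of the total loss, $b_x\le\mathrm{in}(x)$ holds automatically. The absolute values in each column of the constraint matrix sum to at most 2. Integer programs with this property are solvable in polynomial time by generalised matching [7]. ∎

### 3.3 Hardness of PW-S

Each reduction produces a set $R$ of *element candidates*, a list of *active rows*, demands $d_x$ for $x\in R$, and an allowance $W$. The *budget* is $D=W+\sum_x d_x$. Dummy candidates are called *fillers*. A row is *inert* if it is empty, if it ends with a filler, or if $h=3$ and it has the form (filler, element).

**Reduction 1** ($h\ge4$). Take a 3DM instance with three sets of size $q$, and let $R$ be their union. Fix three consecutive steps. Each triple is an active row on these steps. The demand of an element is the size $\gamma_i$ of its step, and $W=0$. Gadgets of this kind appear in [4, 5].

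**Reduction 2** ($h=3$, not simple). Put $\alpha=\gamma_1$ and $\beta=\gamma_2$. Choose integers $a,a^*$ with $1\le a<\beta$ and $\alpha a+1=\beta a^*$. Since $\beta\ne\alpha+1$, they are not both 1. Put $g=1$ if $a^*\ge2$, and $g=2$ otherwise. Then $g\le a$, $g<\beta$, and $ga^*\ge2$.

Take a formula with $n$ variables. Create $g$ *copies* of each literal and one element for each clause, all with demand $\alpha a$. For each pair of copies of opposite literals, create a *conflict element* with demand $\beta$. Create one *sink*. The active rows are as follows.

- Each copy $x$ has a row $(x,z)$ for each of its $g$ conflict elements $z$, then $a-g$ rows $(x,\text{sink})$, and $a^*$ rows $(\text{filler},x)$.
- Each clause $x$ has $a-1$ rows $(x,\text{sink})$ and, for each of its literals, a row $(x,z)$ with $z$ a copy of that literal. We use each copy in at most $a^*$ such rows.

The demand of the sink is $\beta$ times the number of rows ending in it, and $W=gn$.

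**Lemma 3.** *Add any inert rows to the active rows. The instance is positive if and only if one can push a suffix of each row so that every $x\in R$ loses at least $d_x$ and the total loss is at most $D$.*

*Proof.* In Reduction 1, a matching gives a solution. Conversely, since $W=0$, no filler is pushed and every element is pushed exactly once. The elements of the first set require $q$ fully pushed triples. These account for all pushes, so they form a matching.

In Reduction 2, take a satisfying assignment. Fully push all rows that start with a copy of a false literal. For each clause, fully push its sink rows and one row ending in a true copy. Push the sink in its remaining active rows. Use the filler rows to bring each true copy to exactly $a^*$ pushes on step 2. The $gn$ true copies exceed their demands by 1, and all other demands are met exactly.

Conversely, define the *waste* of $x\in R$ as its loss minus $d_x$, plus $\beta$ for each fully pushed row $(x,\text{filler})$. The wastes sum to at most $gn$. Since $a<\beta$ and $\gcd(\alpha,\beta)=1$, a copy or clause with zero waste is pushed exactly $a$ times on step 1, always in active rows, and never on step 2.

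Consider one variable. If two opposite copies have zero waste, their conflict element has waste at least $\beta>g$. Otherwise all $g$ copies of one literal have positive waste. So each variable accounts for waste at least $g$, and hence exactly $g$. It follows that exactly one of its literals has copies with positive waste. Make that literal true. Every clause has zero waste, so one of its rows ending in a copy is fully pushed. That copy has positive waste, and the clause is satisfied. ∎

**Lemma 4.** *PW-S is NP-hard for every non-simple pure rule.*

*Proof.* Put each active row on the last steps of a chain, at level $h$. Put $c$ on the preceding step if $h\ge5$, and in a slot otherwise.

We set the scores with total votes, as in [1, 4]. Adding the other cyclic rotations of each completed chain makes all candidates tie. A further block of $m$ rotations with one adjacent swap transfers any $\gamma_i$ between any two candidates. Transfer $d_x$ from $y$ to each $x\in R$. If $h=3$, single points can be transferred by coprimality, and we also move $W$ points from one filler to each other candidate except $y$. Now $x$ has lead $d_x$, $y$ has lead $-D$, and no other lead is positive.

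If $c$ is on a step, the leads on $R\cup\{y\}$ sum to zero. No push decreases this sum, and pushing $c$ increases it. Hence winning completions push only suffixes of rows, and Lemma 3 applies. ∎

### 3.4 Dispensing with total votes

Assume the hypotheses of Theorem 2(3), and let $\rho=|R|$. By density, we can find a polynomially bounded length $m$ with a non-concave vector such that $m$ exceeds $\rho^{10}$, the size of the instance, and any prescribed constant. All constants below depend only on the rule.

Divide $C$ into the *classes* $\{c\}$, $\{y\}$, $R$, $B$, the set $F$ of fillers, and sometimes a class $\{e\}$. The members of $B\cup\{e\}$ are *blockers*. An arrangement is *held* if its row contains no blocker and, when its level $\ell$ is less than $h$, a blocker occupies step $\ell$.

We control the leads on a set $X$, which is either $C$ or $C\setminus F$. The *target* lead is $d_x$ for $x\in R$, $-D$ for $y$, and 0 for the rest of $X$. Lead vectors are indexed by $X\setminus\{c\}$. Their *class totals* are their sums over the classes. Vectors *positively span* a space if every vector in it is a non-negative combination of them.

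For each group of rules we give a held *active arrangement* for each active row. We also give a family $\mathcal A$ of held arrangements with inert rows, closed under permutations within classes. We verify the following properties, with all objects computable in polynomial time.

- **Rigidity.** Suppose that a list consisting of the active arrangements and members of $\mathcal A$ has the target leads. Then every winning completion of its chains gives $c$ the same score as the list does, vote by vote.
- **Integrality.** The target minus the total lead vector of the active arrangements is a sum of polynomially many lead vectors from $\mathcal A$ and their negatives.
- **Spanning.** The class totals of the lead vectors of polynomially many members of $\mathcal A$ positively span their ambient space.
- **Slack** (only if $X\ne C$). Some non-negative combination of these members has zero class totals on $X$ and negative total lead on $F$.

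**Lemma 5.** *These properties yield a reduction to PW-N. Its multiplicities are polynomial in $m$ and $T$, and are computable in binary in polynomial time.*

*Proof.* To *symmetrise* an arrangement, take its images under all combinations of cyclic shifts of $B$, $R$ and $F$. This gives at most $m^3$ arrangements, including the original. Their total lead vector is constant on each class.

Let $O\in\mathcal A$. By Spanning, a non-negative combination cancels the class totals of $O$. This is a linear system with at most five equations and integer coefficients of absolute value at most $mT$. Take a basic solution and clear denominators by Cramer's rule. We get a list that contains $O$, has zero class totals, and has multiplicities polynomial in $m$ and $T$. Symmetrise it and delete one copy of $O$. What remains realises the negative of the lead vector of $O$.

By Integrality, we can therefore extend the active arrangements to a list with the target leads. If $X\ne C$, treat the combination from Slack in the same way, and add enough symmetrised copies to put every filler behind $c$. Output the chains of the resulting list.

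If the instance is positive, Lemma 3 gives a winning completion. Conversely, in a winning completion $c$ keeps its score in each vote, by Rigidity. Subject to this, a held arrangement gives every blocker its least possible score. The blockers have lead zero, so none may gain. Hence $y$ cannot move to a lower value in any vote. The completion therefore pushes suffixes of rows, and Lemma 3 applies. ∎

In the next two subsections $X=C\setminus F$, and we fix a value $z$ with many slots. Members of $X\setminus\{y\}$ are *parked* in these slots unless we say otherwise, and fillers take the remaining places. An active arrangement has its row on the first two or three steps, and a member of $B$ on the next step, if there is one.

We use the following criterion. Record the class totals on $X$, including $\{c\}$, of "score minus $z$", or throughout of its negative. Suppose that some of these vectors form a basis in which the vector of class sizes has positive coordinates. Passing to leads is a surjective linear map that sends the vector of class sizes to zero, so Spanning holds. Slack holds if this combination gives $c$ an average score above $\mu$.

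### 3.5 Hardness of PW-N for rules with a long top block

**Lemma 6.** *The four properties can be met if $n_1\ge\sqrt m$.*

*Proof.* Take $z=T$, use $e$, and let $|B|=n_1-\rho-3$. By non-concavity, there are a step $j$ and a lower chain position $p$ with $\delta_p<\gamma_j$. A *pump* is an arrangement of level 1 with $c$ at position $p$. If $p$ is a step, the pump has $e$ on step $j$. A member of $B$ occupies step 1 unless $e$ does. Let $\mathcal A$ consist of the pumps and the held arrangements with inert rows in which $c$ is parked.

*Rigidity.* The score of $c$ can change only in a pump in which $p$ is a step. There the lead of $e$ is minimal exactly when $e$ is pushed, because $\gamma_j>\delta_p$. In all other arrangements the lead of $e$ is also minimal. Its total is zero, so $e$, and with it $c$, stays pushed in these pumps.

*Integrality.* Call $T$ minus a score a *deficit*. It suffices to generate deficit $T-v_i$ for any one candidate of $X\setminus\{c\}$ and any $i\ge2$. Indeed, the demands are multiples of the $\gamma_i$, and for $h=3$ the number 1 is a fixed integer combination of $\gamma_1,\gamma_2$.

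For a blocker, use step $i-1$ at level 1. If $i>2$, put another blocker on step 1 and subtract its deficit. For $y$, use level $i$. For an element, use step $i-1$ at level 1 if $i>2$, and step 2 at level $h$ if $i=2$. In each case subtract the deficit of the blocker, if one is needed. All these rows are inert.

*Spanning and Slack.* In the coordinates $(c,e,y,R,B)$, we have the following deficit totals.

| Arrangement | Deficits |
|---|---|
| pump | $(\sigma,\sigma',0,0,\gamma_1\text{ or }0)$ |
| level 1, $e$ on step 1 | $(0,\gamma_1,0,0,0)$ |
| level $h$ | $(0,0,T,0,0)$ |
| level 1, a member of $B$ on step 1 | $(0,0,0,0,\gamma_1)$ |
| the same, with an element on the last step | $(0,0,0,T,\gamma_1)$ |

Here $\sigma>\sigma'\ge0$ and $\sigma\ge\gamma_1$. These vectors form a basis in which $(1,1,1,\rho,|B|)$ has positive coordinates. The fourth coordinate is at least $(|B|-\rho-1)/\gamma_1$. Since $\sqrt m\le n_1\le m-2$, we have $(n_1-2\rho-4)(m-n_1)>m$. The average deficit of $c$ is thus at most
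$$\frac{\gamma_1}{n_1-2\rho-4}<\frac{\gamma_1(m-n_1)}m\le T-\mu.\qquad∎$$

### 3.6 Hardness of PW-N for the remaining bounded rules

**Lemma 7.** *The four properties can be met if $r$ is bounded and $n_1<\sqrt m$.*

*Proof.* Let $z<T$ be the highest value with multiplicity at least $\sqrt m$. Then $\mu\le z+O(1/\sqrt m)$. Omit $e$, and let $|B|=k=\lceil T/w\rceil-1$. We have $\gamma_1<kw<T$. For $h\ge4$, the first inequality follows from $\gamma_1<T-w$. For $h=3$, it holds because $w$ does not divide $T$.

Let $\mathcal A$ consist of the held arrangements with inert rows that satisfy two conditions. First, $c$ is not pushed. Second, a blocker on a step is unpushed only if it is on step 1 and $c$ is on the last step.

*Rigidity.* The total lead of $B$ is zero, and it cannot decrease in a vote unless $c$ is pushed. Pushing $c$ on step $i$ adds $k\gamma_i$ to it. This permits a new push of a blocker only when $\gamma_i=w$, and that push subtracts only $\gamma_1<kw$. So $c$ is never pushed.

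*Integrality.* An element can receive $v_i$ on step $i$ at level $h$ if $i\le2$, and on step $i-1$ at level 1 otherwise. Subtracting the arrangement in which it is parked isolates the lead $v_i-z$. These numbers have greatest common divisor 1.

For $b\in B$, the leads of $(y,b)$ can be $(-z,0)$, or $(v_i-z,v_{i+1}-z)$ for any $i<h$, with all other leads on $X$ zero. With $c$ on the last step, moving $b$ from its slot to step 1 gives the difference $(0,T-z)$. These vectors generate $\mathbb Z^2$. Otherwise a nonzero form $(\lambda_1,\lambda_2)$ annihilates them modulo some prime. If $\lambda_2\ne0$, then $v_1\equiv z$, and inductively all $v_i\equiv z$. If $\lambda_2=0$, then all $v_i\equiv z$ directly. Both contradict coprimality, since $v_h=0$. So every unit vector is generated with a bounded number of terms.

*Spanning and Slack.* In the coordinates $(c,y,B,R)$, the totals of score minus $z$ are as follows.

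| Arrangement | Totals |
|---|---|
| level $\ell$, where $v_{\ell+1}=z$ | $(0,\gamma_\ell,0,0)$ |
| level $h$, $c$ on step 1 | $(T-z,-z,0,0)$ |
| level $h$, an element on step 1 | $(0,-z,0,T-z)$ |
| level $h$, a blocker on step 1, $c$ on the last step | $(w-z,-z,T-z,0)$ |

Since $k(w-z)<T-z$, the vector $(1,1,k,\rho)$ has positive coordinates in this basis. Their sum is $O(\rho)$. The average score of $c$ is therefore $z+\Omega(1/\rho)>\mu$. ∎

### 3.7 Hardness of PW-N for the remaining unbounded rules

Now let $r$ be unbounded and $n_1<\sqrt m$. Take $X=C$ and $B=\{b\}$. The target leads sum to zero, so $c$ has exactly the average score. No winning completion can give it less. This is a form of the tightness argument of [3]. Spanning is equivalent to positive spanning by the totals of "score minus $\mu$" on the classes other than $F$, since the two descriptions differ by an invertible linear map.

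**If $r$ has a repeated value**, omit $e$. Let $\mathcal A$ consist of all held arrangements with inert rows in which $c$ is not pushed.

**If $r$ has no repeated value**, use $e$, and choose $j<p$ maximising $\tau=\delta_j/\delta_p$. By non-concavity, $\tau>1$. Before normalisation, the least difference between two values of $r$ is attained by a fixed pair of values. For large $m$, this pair gives a least gap $\delta_{p_0}$. We may take $p\ge p_0$, so that $s_{p+1}=O(1)$. Let $\mathcal A$ consist of the orders with inert rows that have one of these forms:

- (S1) $c$ is above $y$, $b$ is directly below $y$, and $e$ is not between $c$ and $y$.
- (S2) $c,y,e$ are consecutive, in this order.
- (S3) $y$ is first, $e$ is in position $j+1$, $c$ is in position $p+1$, and $b$ is in the highest remaining position.

In both cases, an active arrangement has level 5, with $c$ on step 1, the triple on steps 2–4, $b$ on step 5, and $e$, if present, on step 6.

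**Lemma 8.** *Integrality holds in both cases.*

*Proof.* As $h$ is large, for each $i$ some member of $\mathcal A$ has an empty row and gives the scores $v_i,v_{i+1}$ to any two prescribed members of $R\cup F$. Swapping them generates a transfer of $\gamma_i$ between them.

Let $G\in\mathcal A$ have the form of an active arrangement, but with fillers on steps 2–4. Every active arrangement differs from $G$ by such transfers. Compare $G$ with an arrangement of level 2 that has $b$ on step 2 and leaves $c$ and $e$ in place. In $G$, candidate $y$ has $v_2-v_5$ fewer points, and $b$ has $v_3-v_6$ fewer.

We cancel the change for $b$ with two arrangements that have $b$ on steps 3 and 6, respectively. In both, $c$ is on the last step at level $h$, or, if $e$ is present, $c,y,e$ come last. We have now moved $v_2-v_5=D/q$ points from $y$ to $R\cup F$, leaving $c,b,e$ unchanged. Doing this $q$ times and redistributing within $R\cup F$ gives the target. ∎

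**Lemma 9.** *Rigidity and Spanning hold if $r$ has a repeated value.*

*Proof.* In every vote $c$ has its greatest possible score, and its total cannot decrease. This gives Rigidity.

Let $v$ be the lowest repeated value, and let the constant $K$ bound $v$ and $v_{h-4}$. The family $\mathcal A$ realises the following scores of $(c,y,b)$.

| Triple | Placement |
|---|---|
| $A_i=(v_i,v_{i+1},v_{i+2})$ | $c,b$ on steps $i,i+1$; level $i+1$ |
| $P_x=(x,T,v_2)$, $x$ repeated | $c$ in a slot, $b$ on step 1; level 1 |
| $L=(v,w,0)$ | $c$ in a slot, $b$ on the last step; level $h-1$ |
| $Q_x=(x,0,T)$, $x\in\{v_2,w\}$ | $b$ on step 1, $c$ on a lower step; level $h$ |
| $N_x=(x,0,v)$, $x$ a positive value | $c$ on a step, $b$ in a slot; level $h$ |

Using slots at level $h$, we also have $Q_T=(T,0,T)$ if $n_1\ge2$, and $(0,0,0)$ if $n_h\ge3$. Call a convex combination of triples *tied* if its coordinates are equal. The *projection* of a triple $(x_1,x_2,x_3)$ is $(x_2-x_3,\,x_1-x_3)$.

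*A tie below $\mu$.* Put $u=\max(v,w)$. The projections of $P_v,L,Q_w$ are $(\gamma_1,v-v_2)$, $(w,v)$ and $(-T,w-T)$. That of $N_u$ is $(-v,0)$ if $v>0$, and $(0,w)$ otherwise. In either case the four positively span the plane. In particular, some combination is tied at a value at most $u$.

If $n_h\le2$, at most $K+2$ entries are below $u$. Then $m(\mu-u)\ge T-K-K(K+2)>0$. If $n_h\ge3$, use $(0,0,0)$ instead.

*A tie above $\mu$.* Suppose first that $n_1\ge2$. Give $P_v,P_T$ total weight $T/(T+\gamma_1)$, and give $Q_w,Q_T$ the rest. Then $y$ and $b$ both average $\theta=T^2/(T+\gamma_1)\ge T/2$. We can split the weights so that $c$ does too. Since $m(T-\mu)\ge(m-n_1-1)\gamma_1+T$, the inequality $\theta>\mu$ follows from
$$(m-n_1-1)\gamma_1^2-n_1\gamma_1T+T^2>0.$$
This holds because $n_1^2<4(m-n_1-1)$.

Now let $n_1=1$, and let $z$ be the highest repeated value. The projections of $P_z,A_1,N_T,Q_{v_2}$ have signs $(+,\le0)$, $(+,+)$, $(\le0,+)$ and $(-,-)$. The first three generate both positive coordinate rays, so some combination of the four is tied. Each of these triples has first coordinate at least $z$ and has a coordinate equal to $T$. The tie is therefore at least $\max(z,T/3)$.

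It remains to treat $\mu\ge\max(z,T/3)$. The values $v_1,\dots,v_k$ above $\mu$ then occur once each. For large $m$, the lowest $6K+6$ entries are at most $\mu/2$. Hence
$$E:=\sum_{i\le k}(v_i-\mu)=\sum_{s_i<\mu}(\mu-s_i)\ge(3K+3)\mu.$$
Thus $E>2\mu$ and $k\ge E/T>K$. With $Y=k\mu+E$, we have
$$P_v+A_1+\dots+A_{k-1}=(Y-d_1,\;Y,\;Y-d_2),$$
where $d_1=v_k-v$ and $d_2=T-v_{k+1}$ both lie in $[K,T]$. The system $Tx+wx'=d_1$, $vx+Tx'=d_2$ therefore has a solution in $[0,1]^2$. Adding $xN_T+x'Q_w$ and normalising gives a tie of at least $Y/(k+2)>\mu$.

The two ties and the spanning projections show that the triples minus $(\mu,\mu,\mu)$ positively span $\mathbb R^3$.

*The class $R$.* Fix a convex combination in which $c,y,b$ all average $\mu$. In each arrangement, reserve for a filler one place with score at most $K$. If the row is nonempty, reserve its last place, so that the row stays inert. Let $\mu+\eta$ be the average score of the reserved place.

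We also mark one free place, with average score $\mu+\kappa$. If $T\ge10\mu$, mark the highest free place. The arrangements in which $c$, $y$ or $b$ scores $T$ have weight at most $0.3$. Hence $\kappa\ge0.6T$, while $|\eta|\le T/10$. If $T<10\mu$, mark the lowest free place. Then $\kappa,\eta\in[-\mu,-\mu/2]$. In both cases $0<(\kappa+\eta)/\kappa\le3$.

Spreading $R$ uniformly over the other $m-5$ places gives it a total excess over $\mu$ of $-\rho(\kappa+\eta)/(m-5)$. Moving one element to the marked place gives $\kappa-(\rho-1)(\kappa+\eta)/(m-5)$. These numbers have opposite signs. So putting $R$ in the highest free places gives a positive excess, and putting it in the lowest gives a negative one. These two versions of each triple establish Spanning. ∎

Without repeated values, $y$ cannot be above $c$ unless $c$ loses points. The next lemma controls this. We write $S(x)$ for the total score of $x$.

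**Lemma 10.** *Let $\tau>1$. Suppose that some completion minimises $\Psi=S(e)-\tau S(c)$ and gives both $c$ and $e$ the average score $\bar S$. Then every winning completion ties all candidates and minimises the contribution of each vote to $\Psi$.*

*Proof.* A winning completion satisfies $(1-\tau)\bar S\le\Psi\le(1-\tau)S(c)\le(1-\tau)\bar S$. So equality holds throughout, and $S(c)=\bar S$ forces all candidates to tie. ∎

**Lemma 11.** *Rigidity and Spanning hold if $r$ has no repeated value.*

*Proof.* *Rigidity.* Active arrangements have the form (S1). In such an order, $e$ can lose points only if it is above $c$ and both are pushed. By the maximality of $\tau$, this does not decrease $\Psi$. An order (S2) is the unique minimiser for its chain. In (S3), moving $y$ between $e$ and $c$ adds $\delta_j$ to $\Psi$, and moving it below $c$ adds $\delta_j-\tau\delta_p=0$. So Lemma 10 applies.

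In a winning completion, the orders (S2) are therefore unchanged, and $b$ and $c$ keep their total scores. In all other orders $b$ was pushed, so it remains pushed. Hence $c$ remains pushed in (S3), where it is below $b$. Thus $c$ gains in no vote, and so it loses in none.

*Spanning.* Put $(f',f)=(b,e)$ if $j>1$, and $(f',f)=(e,b)$ otherwise. Consider these members of $\mathcal A$, all with empty rows.

- For $i\le m-2$, the order $O_i$ has $c,y,f'$ in positions $i,i+1,i+2$. It has two versions, with $f$ in the highest or the lowest remaining position.
- $O_{m-1}$ starts with $f'$ and ends with $c,y,f$.
- $O_m$ has the form (S3).

Suppose that their vectors of score minus $\mu$ on $(c,y,f',f)$ do not positively span $\mathbb R^4$. Then some linear form $\lambda$ with $\|\lambda\|_\infty=1$ is non-negative on all of them. Use the lowest position for $f$ if $\lambda_f\ge0$, and the highest otherwise.

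Over $O_1,\dots,O_m$, each of $c,y,f'$ scores $m\mu+O(1)$, because $s_{p+1}$ and the last four entries are bounded. With the lowest positions, $f$ scores at most $s_2+O(1)\le m\mu-T+O(1)$. With the highest, it scores at least $(m-3)T\ge m\mu+T-O(1)$. Hence
$$0\le\sum_i\lambda(O_i)\le O(1)-|\lambda_f|T.$$
It follows that $\lambda_fT=O(1)$ and that every $\lambda(O_i)$ is $O(1)$. The orders $O_{m-2},O_{m-1},O_m$ now give, in turn,
$$(\lambda_c+\lambda_y+\lambda_{f'})\mu=O(1),\qquad \lambda_{f'}T=O(1),\qquad \lambda_yT=O(1).$$
So $\|\lambda\|_\infty=O(1/\mu)$. This is impossible for large $m$, since $\mu\ge(m-1)/2$.

Finally, take a combination in which these four candidates average $\mu$. Putting $R$ in the highest free positions gives it an average above $\mu$, and putting it in the lowest gives an average below $\mu$. This supplies the fifth coordinate. ∎

Lemmas 5–11 prove part 3 and complete the proof of Theorem 2.

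### 3.8 The density condition

A pure rule can be non-concave very rarely. For example, insert the values $0,1,2,\dots$ in order, but occasionally exchange two consecutive insertions.

**Proposition 1.** *Suppose that the non-concave lengths of a rule are not dense and that PW-N is NP-hard. Then, for every $\varepsilon>0$, SAT can be solved in time $2^{n^\varepsilon}$ at infinitely many input lengths $n$.*

*Proof.* Let the reduction from SAT have output size at most $n^a$. For every $d$, infinitely many intervals $[u,u^d]$ contain only concave lengths. For $n=\lfloor u^{d/a}\rfloor$, each output has a concave vector or fewer than $u$ candidates. In the first case, use Lemma 1. In the second, use dynamic programming over the table recording how often each candidate takes each position. This takes time $n^{O(u^2)}$. Choose $d>2a/\varepsilon$. ∎

## 4 Beyond Pure Rules and Polynomial Scores

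The next theorem covers the lexicographic rule $(2^{m-1},\dots,2,1)$ and the Dowdall rule $(1,\frac12,\dots,\frac1m)$, scaled to integers. Votes are listed one by one.

**Theorem 3.** *Let $r$ be any rule, pure or not, with $\delta_1>\dots>\delta_{m-1}>0$ for all large $m$. Then PW-N is NP-complete.*

*Proof.* Take a 3DM instance with $3q$ elements and $t$ triples, in which element $x$ occurs $k_x\ge1$ times. Create a pair of candidates $(x,x')$ for each element, one extra pair $(x_0,x_0')$, and candidates $c,y,e,u,u'$. Define the chains
$$H=e\succ\text{pairs}\succ u\succ u'\succ c,\qquad H'=e\succ u\succ u'\succ\text{pairs}\succ c.$$
The pairs appear in a fixed order, with $x$ directly above $x'$. Obtain $H''$ from $H'$ by reversing every pair. Obtain $H_i$ from $H$ by reversing the three pairs of triple $i$.

The *block* of a chain consists of the $m$ cyclic rotations of that chain followed by $y$. All candidates tie in a block. Two of its orders complete the chain itself, one with $y$ first and one with $y$ last. Call these *free*. In all the others, $c,y,e$ are consecutive.

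Take one block of each $H_i$, and $t$ blocks of each of $H,H',H''$. For each element $x$, with position $p$ in $H$, make two changes.

- In $k_x-1$ blocks of $H''$, swap $x$ and $x'$ in the order where they occupy positions $p,p+1$.
- In $k_x-1$ blocks of $H'$, swap them in the order where they occupy positions $p+1,p+2$.

None of these orders is free. The changes move $(k_x-1)\theta_x$ points from $x'$ to $x$, where $\theta_x=\delta_p-\delta_{p+1}>0$. Now delete $y$ from all votes.

Lemma 10 applies with $\tau=\delta_1/\delta_{m-1}$. Indeed, each non-free order is the unique minimiser for its chain, and the minimisers in a free vote put $y$ first or last. So a completion is winning exactly when it has this form and ties all candidates.

The score of $c$ forces $y$ to be first in exactly $4t$ free votes. Since the gaps are distinct, the score of $u$ forces exactly $2t$ of these to be copies of $H'$ or $H''$. The score of $x_0$ then forces $t$ of each. Let $a_i$ count the free votes $H_i$ with $y$ first. The score of an element $x$ exceeds the average by
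$$\theta_x\Big(\sum_{i:\,x\in\text{triple }i}a_i-1\Big),$$
and $x'$ has the opposite excess. Thus a winning completion yields a perfect matching.

Conversely, given a perfect matching, put $y$ first in one free vote $H_i$ for each chosen triple, in $2t-q$ free votes $H$, and in $t$ free votes of each of $H'$ and $H''$. Put $y$ last in the other free votes, and restore the non-free orders. All candidates then tie. ∎

## 5 Concluding Remarks

The table compares our classification with Theorem 1.

| Pure rule | PW-PC [4] | PW-S | PW-N |
|---|---|---|---|
| Plurality, veto | P | P | P |
| Other simple rules | NP-c | P | P |
| Not simple, eventually concave | NP-c | NP-c | P [5] |
| Not simple, non-concave on a dense set of lengths | NP-c | NP-c | NP-c\* |

\*With polynomial scores, with binary multiplicities, or under the hypothesis of Theorem 3.

Two questions remain open. The first is whether Theorem 2(3) holds for all pure rules with superpolynomial scores when votes are listed one by one. The second concerns profiles in which all voters omit the same set of several candidates. Our hardness results carry over when the size of that set is part of the input. We have not classified the simple rules in that setting, nor the problem for each fixed size greater than one.
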